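# On the size of matrices in semidefinite representations of non-closed sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Netzer showed that suitable families of faces can be removed from a semidefinite representable set without losing representability. We ask what this does to the size of the matrix inequalities needed, when their number is unrestricted. Removing faces from the cone of positive semidefinite $b\times b$-matrices can force inequalities of size exponential in $\sqrt b$. Removing faces from products of cones of $3\times3$-matrices can force inequalities of arbitrarily large size. As an application, every semidefinite relaxation of the separable states that excludes all edge states needs an inequality of exponential size.

## 1. Introduction

A linear matrix polynomial of size $k$ is an affine map $\mathcal A\colon\mathbb R^n\to\operatorname{Sym}_k(\mathbb R)$, and the set $\{\mathcal A\succeq0\}$ is a *spectrahedron*. A set is *semidefinite representable* if it has the form
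$$K=\{x\mid \exists y\ \ \mathcal A_1(x,y)\succeq0,\ \dots,\ \mathcal A_r(x,y)\succeq 0\}.$$
In practice, many small inequalities are much easier to handle than one large inequality. Following Averkov [1], the *semidefinite extension degree* $\operatorname{sxdeg}K$ is the least $k$ for which all $\mathcal A_j$ can be chosen of size at most $k$. There is no restriction on $r$ or on the number of variables $y$.

For a point $z$ of a convex set $S$, let $F_z$ be the face having $z$ in its relative interior. A convex subset $T\subseteq S$ gives two ways of removing faces from $S$:
$$[T]=\bigcup_{z\in T}\operatorname{relint}F_z\quad\subseteq\quad(T\looparrowleft S)=\{x\in S\mid F_x\cap T\neq\emptyset\}.$$
The second is due to Netzer [14]. If $S=\{\mathcal A\succeq 0\}$, then $z\in F_x$ means $\ker\mathcal A(x)\subseteq\ker\mathcal A(z)$.

The earlier results closest to ours are the following.

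(i) If $S$ and $T$ are semidefinite representable, then so is $(T\looparrowleft S)$ [14, Theorem 3.8]. The construction uses the inequalities of $T$, and doubles the size of those of $S$. Removing finitely many faces, or all proper faces, needs only additional inequalities of size two [14, Propositions 3.1 and 3.2].

(ii) The cone $\operatorname{Sym}_b^+$ of positive semidefinite matrices has $\operatorname{sxdeg}=b$. This is due to Fawzi [4] for $b=3$ and to Averkov [1] in general; see also Saunderson [15]. These proofs use neighborliness, which does not distinguish a set from its closure.

(iii) Scheiderer characterized representability [16] and extension degree [17] of closed sets by sums of squares. Bodirsky, Kummer and Thom [2] gave an approach through positive maps on real closed fields, and reproved Averkov's bound with it.

(iv) There are strong lower bounds on the *total* size of representations of polytopes, by Lee, Raghavendra and Steurer [11] and recently by Kothari and Lin [7]. They say nothing about the extension degree, which is one for polytopes.

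These results leave open whether removing faces can force much larger matrices. We show that it can. First, the extension degree after removing faces is not bounded by any function of the extension degree before (Theorem 3.2).

The main result is Theorem 3.3. Read the kernel of a positive semidefinite matrix of size $\binom{N+1}2$ as a system of quadratic forms in $N$ variables, and keep the matrix if the system has a nontrivial real zero. The resulting set has the form $(T\looparrowleft S)$ and is semidefinite representable. But its extension degree exceeds $1.38^N$ for large $N$.

A representation with small matrices can only use squares from finitely many small spaces of functions. To defeat it, we take a complex variety with many lines and no real points, and shrink it to infinitesimal size around a general real subspace. Along the lines, small spaces of functions look like polynomials of low degree. Squares of such polynomials cannot detect that the variety has no real points.

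## 2. Lemmas on sums of squares and orders of vanishing

The first lemma combines Scheiderer's use of square roots of a lift, generic points and real closed fields [16, 17] with the separation argument of facial reduction [3]. We write $\mathcal O_p$ for the ring of real analytic germs at $p$, and $K(R)$ for the extension of a semialgebraic set $K$ to a real closed field $R\supseteq\mathbb R$.

**Lemma 2.1.** *Let $\operatorname{sxdeg}K\le k$, and let $\varphi$ be a semialgebraic map from a nonempty open subset of $\mathbb R^n$ to $K$. There are an open ball $\Omega$ on which $\varphi$ is analytic, and a finite collection $\mathcal U$ of spaces of analytic functions on $\Omega$, each of dimension at most $k$, with the following property.*

*Let $p\in\Omega$, let $R\supseteq\mathbb R$ be real closed, and let $J$ be a proper ideal of $\mathcal O_p\otimes R$ such that*

$(*)$ *if $\sum_\nu u_\nu^2\in J$ and each $u_\nu$ lies in $U\otimes R$ for some $U\in\mathcal U$, then all $u_\nu\in J$.*

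*If $\ell_0,\ell_1$ are affine functions over $R$ such that $\ell_0\circ\varphi\in J$ and $\ell_1$ vanishes on $K(R)\cap\{\ell_0=0\}$, then $\ell_1\circ\varphi\in J$.*

*Proof.* Take a representation of $K$ by matrices $\mathcal A_j$ of size at most $k$, including the constant matrix $\mathcal A_0=(1)$. Lift $\varphi$ to a semialgebraic map $\psi$ into the spectrahedron they define, and put $B_j=(\mathcal A_j\circ\psi)^{1/2}$. These semialgebraic maps are all analytic on some ball $\Omega$. For each column of each $B_j$, put the span of its entries into $\mathcal U$.

Given $J$, let $\mathcal L$ be the space of affine functions $\ell$ over $R$ on the lifted space with $\ell\circ\psi\in J$. Let $N_j$ be the space of vectors $a$ over $R$ for which all entries of $a^tB_j$ lie in $J$. For $a\in N_j$, the entries of $\mathcal A_ja$ belong to $\mathcal L$. Since $J$ is proper, $N_0=0$.

We claim that some linear functional $\Lambda$ on the affine functions kills $\mathcal L$ and makes every $\Lambda(\mathcal A_j)$ positive definite on $N_j^\perp$. Otherwise, convex separation gives vectors $a_{j\nu}\in N_j^\perp$, not all zero, with
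$$\sum_{j,\nu}a_{j\nu}^t\mathcal A_ja_{j\nu}\in\mathcal L.$$
This separation statement holds over $R$ by Tarski's principle. Composing with $\psi$ gives $\sum|a_{j\nu}^tB_j|^2\in J$. By $(*)$, every $a_{j\nu}$ lies in $N_j$, a contradiction.

As $\Lambda(1)>0$, we may rescale $\Lambda$ to be evaluation at a point of the affine space $L$ defined by $\mathcal L$. On $L$, each $\mathcal A_j$ kills $N_j$. So a neighbourhood of this point in $L$ lies in the lifted spectrahedron. Since $\ell_0\in\mathcal L$, the function $\ell_1$ vanishes on this neighbourhood, hence on $L$. Thus $\ell_1\in\mathcal L$. ∎

To verify $(*)$ we will show that functions from small spaces cannot have intermediate orders of vanishing. The next two lemmas do this. Both are variants of the classical Wronskian argument.

**Lemma 2.2.** *Let $k\ge2$ and $\mu=k(k+1)$. On $\mathbb R^{2\mu-1}$, with coordinates $x=(t,s_1,\dots,s_{\mu-2},y_1,\dots,y_\mu)$, put*
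$$f=\sum_{j=1}^{\mu-2}s_jt^j+\sum_{a=1}^\mu y_a^\mu .$$
*Let $\mathcal U$ be a finite collection of spaces of analytic functions on an open ball $\Omega$, each of dimension at most $k$. Then there is a line $p+\tau\theta$, with $p\in\Omega$ and $\theta=(1,\sigma,\eta)$, such that*

(a) *$f(p+\tau\theta)=\alpha+\beta\tau+\gamma\tau^\mu$ with $\gamma\ne0$;*

(b) *for $u\in U\in\mathcal U$, the order of $u(p+\tau\theta)$ at $\tau=0$ is at most $k-1$ or at least $2k-1$.*

*Proof.* Shrink $\Omega$ so that no $y_a$ vanishes on it. Write $f(x+\tau\theta)=\sum_if_i(x,\theta)\tau^i$. Then $f_\mu=\sum_a\eta_a^\mu$, and for $2\le i<\mu$,
$$f_i=\sum_{j\ge i-1}\tbinom j{i-1}\sigma_jt^{j-i+1}+\sum_{j\ge i}\tbinom jis_jt^{j-i}+\tbinom\mu i\pi_i,\qquad \pi_i=\sum_ay_a^\mu(\eta_a/y_a)^i.$$
The first sum is unitriangular in $\sigma$. So $(x,\eta,f_2,\dots,f_{\mu-1})$ is a polynomial coordinate system on the space of pairs $(x,\theta)$. In particular,
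$$Z=\{(x,\theta)\mid x\in\Omega,\ f_2=\dots=f_{\mu-1}=0\}$$
is a connected analytic manifold. Since $\mu$ is even, (a) holds at every point of $Z$ with $\eta\ne0$.

Let $P(x,\theta)$ be analytic in $x$ and polynomial of degree at most $\mu/2$ in $(\sigma,\eta)$. Suppose that $P$ vanishes on $Z$. We claim that
$$P(p+\tau\theta,\theta)=O(\tau^{\mu/2})\quad\text{for all }(p,\theta)\in Z.\tag{1}$$

Fix $x\in\Omega$. The weights $y_a^\mu$ are positive, so by Vandermonde's determinant the forms $\pi_1,\dots,\pi_\mu$ in $\eta$ have no nontrivial common complex zero. Hence the top-degree parts of $f_2,\dots,f_{\mu-1}$ form a regular sequence. By our choice of coordinates, $P(x,\cdot)=\sum h_if_i$ with polynomials $h_i$. A regular sequence has only trivial syzygies, so cancellation in top degree can be removed, and we may take $\deg(h_if_i)\le\mu/2$. Then only $f_2,\dots,f_{\mu/2}$ occur.

Thus $P$ vanishes wherever the coordinates $f_2,\dots,f_{\mu/2}$ vanish, and is a combination of them with analytic coefficients. For $(p,\theta)\in Z$ and $i\ge2$ we have $f_i(p+\tau\theta,\theta)=\binom\mu if_\mu\tau^{\mu-i}$. This proves (1).

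For $U\in\mathcal U$, let $\mathbf u$ be the vector formed by a basis, and put
$$W_j=\mathbf u\wedge\partial_\theta\mathbf u\wedge\dots\wedge\partial_\theta^j\mathbf u,\qquad W_{-1}=1.$$
Let $j\le k$ be minimal such that $W_j$ vanishes identically on $Z$. Choose $(p,\theta)\in Z$ with $\eta\neq0$ at which $W_{j-1}\ne0$, for all $U$ simultaneously.

The degree of $W_j$ in $(\sigma,\eta)$ is at most $j(j+1)/2\le\mu/2$, so (1) applies to its components. Along the line we therefore have
$$\mathbf u^{(j)}=\sum_{i<j}a_i(\tau)\mathbf u^{(i)}+O(\tau^{\mu/2})$$
with analytic $a_i$. If $u\in U$ has finite order $o\ge j$, then $u^{(j)}-\sum a_iu^{(i)}$ has order exactly $o-j$. Hence $o\ge\mu/2\ge2k-1$. ∎

For the second lemma, let $\xi\in\mathbb C^m$ and $y\in\mathbb C^{e-1}$, and write $\eta=(1,y)\in\mathbb C^e$. Fix a vector $\theta\in\mathbb C^m$, an $m\times e$-matrix $M_0$, a point $y_0$, and a space $U$ of holomorphic functions of $(\xi,y)$ near $(M_0\eta_0,y_0)$. For $M$ in a small connected neighbourhood of $M_0$ and $(s,y)$ near $(0,y_0)$, put
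$$u^M(s,y)=u(M\eta+s\theta,\,y).$$

**Lemma 2.3.** *Assume $\dim U<\binom{d+e}d$. For every $M$ outside countably many proper analytic subsets, $U$ has a basis $f_a(M')$, holomorphic in $M'$ near $M$, with the following properties. For each $a$, either $f_a(M')^{M'}=0$ for all $M'$, or*
$$f_a(M')^{M'}=s^{i_a}g_a(M',s,y)$$
*with $i_a<d$ and $g_a$ holomorphic. The functions $s^{i_a}g_a(M,0,y)$ arising in the second case are linearly independent.*

*Proof.* Let $K_i(M)=\{u\in U\mid s^i\text{ divides }u^M\}$. This space is cut out by linear equations holomorphic in $M$. Call $M$ *general* if it minimizes $\dim K_i(M)$ for every $i$. The other matrices lie in countably many proper analytic subsets. Near a general $M$, each $K_i$ is a holomorphic vector bundle.

Let $M$ be general and $u\in K_i(M)\setminus K_{i+1}(M)$. Extend $u$ to a holomorphic family $u_\lambda\in K_i(M+\theta\lambda^t)$, for small $\lambda\in\mathbb C^e$. Replacing $M$ by $M+\theta\lambda^t$ amounts to shifting $s$ by $\lambda^t\eta$. So
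$$u_\lambda^M(s,y)=(s-\lambda^t\eta)^i\,h(\lambda,s,y),\qquad h(0,0,y)\not\equiv0.$$
The Taylor coefficients of $u_\lambda$ with respect to $\lambda$ lie in $U$. For $|\alpha|\le i$, the coefficient of $\lambda^\alpha$ on the right is a nonzero multiple of
$$s^{i-|\alpha|}\big(\eta^\alpha h(0,0,y)+O(s)\big).$$
These $\binom{i+e}{e}$ functions are linearly independent. Hence $i<d$.

It follows that $u^M=0$ for all $u\in K_d(M)$. General matrices are dense, so by continuity the same holds for all $M'$ near $M$. Now choose a holomorphic basis adapted to the flag $K_0\supseteq\dots\supseteq K_d$. ∎

The variety in our main theorem is a perturbation of the knapsack system. We use the following result of Grigoriev [5] and Laurent [10]; see also [8, Theorems 1.4 and 1.5, and Section 2.1].

*Let $n\ge3$ be odd and $c=z_1+\dots+z_n$. There is a linear functional $\lambda$ on the real functions on $\{\pm1\}^n$ with $\lambda(cg)=0$ whenever $\deg g\le n-2$. For $\deg h\le(n-1)/2$ one has $\lambda(h^2)\ge0$, with equality only if $h=cg$ and $\deg g\le(n-3)/2$.*

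In the case of equality, $\deg g=\deg h-1$ unless $h=0$. This is because, for $j<n/2$, the inclusion matrix of $j$-subsets and $(j+1)$-subsets has rank $\binom nj$.

**Proposition 2.4.** *Let $d\ge2$, $n=2d-1$ and $m=4d-1$. There are real quadratic forms $q_1,\dots,q_n$ on $\mathbb R^m\times\mathbb R$ without a nontrivial common real zero, and a nonempty countable family of affine lines in*
$$\Theta=\{\vartheta\in\mathbb C^m\mid q_1(\vartheta,1)=\dots=q_n(\vartheta,1)=0\},$$
*with the following property. If real polynomials $g_\nu$ have degree less than $d$ on each of these lines, and $\sum g_\nu^2$ vanishes on $\Theta$, then every $g_\nu$ vanishes on $\Theta$.*

*Proof.* Identify $\mathbb R^{m+1}$ with the hyperplane $c=0$ in the space of pairs $(z,a)\in\mathbb R^n\times\mathbb R^{2d+2}$. Start with $q_i^0=z_i^2-|a|^2$. Since $n$ is odd, the common complex zeros are given by $z=0$ and $\sum a_j^2=0$. So $q^0$ is a regular sequence without a nontrivial real zero. We first check that the ideal $I=(q^0)$ satisfies

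(P) if a sum of squares of real forms of degree $d-1$ lies in $I$, then all these forms lie in $I$.

Let $\Lambda$ be $\lambda$ in the variables $z$, followed by averaging over $|a|=1$. It kills the ideal $(c,q^0)$ in degree $2d-2$. Modulo $|a|^2-z_1^2$, a form $h$ of degree $d-1$ equals $\sum_\beta h_\beta(z)H_\beta(a)$. Here the $H_\beta$ are harmonic forms, orthonormal on the sphere, and the $h_\beta$ are forms of complementary degree. Thus
$$\Lambda(h^2)=\sum_\beta\lambda(h_\beta^2)\ge0.$$
If equality holds, then $h_\beta=cg_\beta$ on the cube, where $g_\beta$ has smaller degree and opposite parity. Homogenizing $g_\beta$ with powers of $z_1^2$ gives $h_\beta\in(c,\,z_2^2-z_1^2,\dots,z_n^2-z_1^2)$. This proves (P).

Real tuples $q$ near $q^0$ are again regular sequences without a nontrivial real zero. Their Hilbert function is constant, so the graded pieces of $(q)$ vary continuously with $q$. A failure of (P) is witnessed by a positive semidefinite Gram matrix of trace one, supported on the orthogonal complement of $(q)_{d-1}$. By compactness, (P) therefore holds for all $q$ near $q^0$.

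Take such a $q$ generic. Let $V\subseteq\mathbb P^m$ be its zero set, $H$ the hyperplane at infinity, and $V_\infty=V\cap H$. By Bertini's theorem, $V$ and $V_\infty$ are smooth irreducible complete intersections. Their ideals are generated by the $q_i$ and by the $q_i(\cdot,0)$, respectively.

A general point of $V_\infty$ lies on a line of $V$ not contained in $H$. To see this, fix a point of $H$ and take general quadrics through it. The lines of $V$ through this point correspond to the common zeros of $n$ general linear forms and $n$ general quadratic forms on $\mathbb P^{m-1}=\mathbb P^{2n}$. These zeros exist and avoid any given hyperplane. The variety of pairs consisting of a point of $H$ and a tuple of quadrics through it is irreducible, so the assertion follows for generic $q$. We can thus choose countably many lines in $\Theta$ whose directions are Zariski dense in $V_\infty$.

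Suppose $g$ has degree $j\ge d$, but degree less than $d$ on all these lines. Then its top form vanishes on $V_\infty$, and so lies in the ideal of the $q_i(\cdot,0)$. Subtracting a real combination of the $q_i(\cdot,1)$ lowers the degree of $g$ without changing it on $\Theta$. We may therefore assume $\deg g_\nu\le d-1$. Homogenize to degree $d-1$ and apply (P). ∎

## 3. Removing faces and the extension degree

We first make sure that our examples are semidefinite representable. This is a routine combination of [14] with the moment approach to real radicals of Lasserre, Laurent and Rostalski [9].

**Proposition 3.1.** *Let $S=\{\mathcal A\succeq0\}$, let $X=\{E=0\}\subseteq\mathbb R^n$ be a real algebraic set, and let $\varphi$ be a polynomial map with $\mathcal A\circ\varphi=VV^t$ for a polynomial matrix $V$. Put $T=\operatorname{conv}\varphi(X)$. Then there is a semidefinite representable set $T'$ with $T\subseteq T'\subseteq[T]$. Consequently $[T]$ and $(T\looparrowleft S)=(T'\looparrowleft S)$ are semidefinite representable.*

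*Proof.* We use the real Nullstellensatz with degree bounds [13]. If $f$ vanishes on the real zeros of $g_1,\dots,g_s$, there is an identity
$$f^{2r}+\sum u_\nu^2=\sum h_ig_i,$$
in which $r\geq1$ and all degrees are bounded in terms of $n$, $s$ and the degrees of $f$ and the $g_i$. Multiplying by an even power of $f$, we may take $r$ to be a power of two.

For large $D$, let $T'$ consist of all $\Lambda(\varphi)$, where $\Lambda$ is a functional on polynomials of degree at most $2D$ that is nonnegative on squares and satisfies $\Lambda(1)=1$ and $\Lambda(E^2)=0$. Clearly $T'$ is semidefinite representable and contains $T$.

Let $z=\Lambda(\varphi)$, so that $\mathcal A(z)=\Lambda(VV^t)\succeq0$. Take as the $g_i$ the polynomial $E$ and the entries of $V^tw$, for $w$ in a basis of $\ker\mathcal A(z)$. Let $Y$ be their real zero set. Since $\Lambda(g_i^2)=0$, the identity above and repeated use of the Cauchy–Schwarz inequality give $\Lambda(f^2)=0$ for every $f$ of degree at most $\deg V$ that vanishes on $Y$.

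Taking $f=1$ shows $Y\neq\emptyset$. Taking for $f$ the entries of vectors $V^tw$ shows
$$\ker\mathcal A(z)=\bigcap_{x\in Y}\ker\mathcal A(\varphi(x)).$$
The right side is the kernel at an average of finitely many $\varphi(x)$, so $z\in[T]$. Finally, both $[T]=[T']$ and $(T'\looparrowleft S)$ are described by inclusions of kernels, which are semidefinite representable by [14, Proposition 2.6]. ∎

Now let $k\geq2$, and let $\mu$ and $f$ be as in Lemma 2.2. Let $g$ run through the $2\mu-1$ functions $s_1,\dots,s_{\mu-2},y_1,\dots,y_\mu,f$, and put
$$v_g=(1,t,g)^t,\qquad\varphi=(v_gv_g^t)_g,\qquad S=(\operatorname{Sym}_3^+)^{2\mu-1},\qquad T=\operatorname{conv}\varphi(\mathbb R^{2\mu-1}).$$

**Theorem 3.2.** *The set $[T]$ is semidefinite representable and its closure is $S$, which has extension degree three. But $\operatorname{sxdeg}\,[T]>k$.*

*Proof.* Proposition 3.1 gives representability. The functions $1,t,g$ are linearly independent for each $g$, so $T$ meets the interior of $S$. Hence $[T]$ is dense in $S$.

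Suppose $\operatorname{sxdeg}\,[T]\le k$. Take $\Omega$ and $\mathcal U$ from Lemma 2.1, and the line $p+\tau\theta$ from Lemma 2.2. Put
$$J=\{u\in\mathcal O_p\mid u(p+\tau\theta)=O(\tau^{2k-1})\}.$$
If a sum of squares lies in $J$, then each function being squared has order at least $k$ along the line. So Lemma 2.2(b) gives $(*)$ with $R=\mathbb R$.

For each $g$, choose $\alpha_g+\beta_gt$ agreeing with $g$ to first order along the line at $p$. There are linear functions $\ell_0,\ell_1$, nonnegative on $S$, with
$$\ell_0\circ\varphi=\sum_g(g-\alpha_g-\beta_gt)^2,\qquad\ell_1\circ\varphi=(t-t(p))^2.$$
The terms with $g\ne f$ cut out the line. By Lemma 2.2(a), $\ell_0\circ\varphi$ restricts to $\gamma^2\tau^{2\mu}$ on it. Thus $\ell_0\circ\varphi$ lies in $J$, and $p$ is its only real zero.

It follows that $\ell_0$ vanishes on $T$ only at $\varphi(p)$, and on $[T]$ only on $\operatorname{relint}F_{\varphi(p)}$. There $\ell_1$ vanishes too. Lemma 2.1 gives $\ell_1\circ\varphi\in J$. But $\ell_1\circ\varphi$ restricts to $\tau^2$, and $2k-1\ge3$. This is a contradiction. ∎

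For a single cone of matrices the increase can be exponential. Let $v(x)$ be the vector of the $b=\binom{N+1}2$ quadratic monomials in $x\in\mathbb R^N$. Identify $w\in\mathbb R^b$ with the quadratic form $w^tv(x)$, and put
$$S_N=\operatorname{Sym}_b^+,\qquad T_N=\operatorname{conv}\{v(x)v(x)^t\mid |x|=1\}.$$
Then
$$(T_N\looparrowleft S_N)=\{A\succeq0\mid\text{the forms in }\ker A\text{ have a nontrivial common real zero}\}.$$
This set is dense in $S_N$, and semidefinite representable by Proposition 3.1. Our main result is the following.

**Theorem 3.3.** *Let $K$ be semidefinite representable with $T_N\subseteq K\subseteq(T_N\looparrowleft S_N)$. Then*
$$\operatorname{sxdeg}K\ \ge\ \binom{N-3d}{d}\qquad\text{for all integers }2\le d<N/4 .$$
*In particular, $\operatorname{sxdeg}K>1.38^N$ for all sufficiently large $N$.*

*Proof.* Put $m=4d-1$ and $e=N-4d$, and suppose $\operatorname{sxdeg}K<\binom{d+e}d$. Write points of $\mathbb R^N$ as $(\xi,\eta,\omega)\in\mathbb R^m\times\mathbb R^e\times\mathbb R$. For $\xi\in\mathbb R^m$ and $y$ in the open unit ball of $\mathbb R^{e-1}$, put
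$$\eta=(1,y),\qquad x=\big(\xi,\eta,\sqrt{1-|y|^2}\big),\qquad\varphi(\xi,y)=|x|^{-4}\,v(x)v(x)^t\in T_N.$$

Take $\Omega$ and $\mathcal U$ from Lemma 2.1. Take the $q_i$, the variety $\Theta$ and its countably many lines from Proposition 2.4. Choose a real matrix $M_0$ and a real point $y_0$ with $(M_0\eta_0,y_0)\in\Omega$.

The real points of a proper complex analytic subset have measure zero. So there is a real matrix $M$ near $M_0$ at which Lemma 2.3 holds for the complexification of every $U\in\mathcal U$ and for the direction of every chosen line. Put $p=(M\eta_0,y_0)\in\Omega$.

We now define the ideal. Let $R$ be the field of real Puiseux series in a positive infinitesimal $\varepsilon$. Let $\mathbb R[\Theta]$ be the ring of functions on $\Theta$ given by real polynomials. Taylor expansion in $\xi$ defines an $R$-algebra homomorphism
$$\rho\colon u\longmapsto u(M\eta+\varepsilon\vartheta,\,y)$$
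from $\mathcal O_p\otimes R$ to the ring of Puiseux series in $\varepsilon$ with coefficients in $\mathbb R[\Theta]\otimes\mathcal O_{y_0}$. Its kernel $J$ is a proper ideal, since $\Theta\ne\emptyset$.

To verify $(*)$, first restrict to a chosen line $\vartheta=\theta_0+\tau\theta$. Let $M_\varepsilon$ arise from $M$ by adding $\varepsilon\theta_0$ to its first column. Since $\eta_1=1$, the restriction of $\rho(u)$ to the line is $u^{M_\varepsilon}(\varepsilon\tau,y)$.

The elements $f_a(M_\varepsilon)$ from Lemma 2.3 form a basis of $U\otimes R(\sqrt{-1})$. The restriction of each is either zero or
$$\varepsilon^{i_a}\big(\tau^{i_a}g_a(M,0,y)+O(\varepsilon)\big),\qquad i_a<d.$$
These leading coefficients are linearly independent. So the leading coefficient of any nonzero linear combination lies in their span. Hence, for $u\in U\otimes R$, the restriction of $\rho(u)$ to the line is zero or has a leading coefficient of degree less than $d$ in $\tau$.

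Now let $\sum u_\nu^2\in J$ as in $(*)$, and suppose that not all $\rho(u_\nu)$ vanish. Let $\varepsilon^\gamma$ be the lowest power occurring in any of them, and let $G_\nu(\vartheta,y)$ be its coefficient in $\rho(u_\nu)$. Then $\sum G_\nu^2=0$.

On each chosen line, $G_\nu$ is either zero or the leading coefficient of the restriction of $\rho(u_\nu)$. So it has degree less than $d$ there. Choose a real $y$ near $y_0$ for which some $G_\nu(\cdot,y)$ is nonzero on $\Theta$. This contradicts Proposition 2.4, and $(*)$ is proved.

Finally, consider the $2d$ quadratic forms
$$q_i(\xi-M\eta,\ \varepsilon\eta_1)\quad(1\le i\le 2d-1),\qquad \eta_2^2+\dots+\eta_e^2+\omega^2-\eta_1^2 .$$
Let $w_1,\dots,w_{2d}$ be their coefficient vectors, and put $\ell_0(A)=\sum w_i^tAw_i$.

For real $\varepsilon>0$ these forms have no nontrivial common real zero. Indeed, the first $2d-1$ force $\xi=M\eta$ and $\eta_1=0$, and the last then forces $\eta=0$ and $\omega=0$. So $\ell_0>0$ on $(T_N\looparrowleft S_N)$, and hence on $K$. By Tarski's principle, $\ell_0>0$ on $K(R)$ for our infinitesimal $\varepsilon$ as well.

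On the other hand, the last form vanishes identically on our parametrization, and $\rho$ sends the others to $\varepsilon^2q_i(\vartheta,1)=0$. Thus $\ell_0\circ\varphi\in J$. Lemma 2.1 with $\ell_1=1$ gives $1\in J$, a contradiction.

For the last assertion, the numbers $a_N=\sum_{0\le d\le N/4}\binom{N-3d}d$ satisfy $a_N=a_{N-1}+a_{N-4}$. They grow like $\kappa^N$, where $\kappa>1.38$ is the positive root of $\kappa^4=\kappa^3+1$. The sum has at most $N$ terms, and those with $d\le1$ or $d=N/4$ contribute at most $N$. ∎

**Remarks 3.4.**

(i) The proof gives slightly more. If $K\supseteq T_N$ has extension degree below $\binom{N-3d}d$, then there are $2d$ quadratic forms $w_i$ without a nontrivial common real zero, and some $A\in K$ with $\sum w_i^tAw_i=0$. So no finite system of small matrix inequalities refutes all unsolvable systems of real quadratic equations in this way.

(ii) In Theorem 3.2, the closure of every face of $[T]$ is a face of $S$, and so has extension degree at most three. Likewise, every face of $(T_N\looparrowleft S_N)$ has a closure of extension degree at most $b$. The large matrices are needed only to specify which faces are present.

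(iii) The upper bound obtained from Proposition 3.1 and [13] is far larger than exponential. We do not determine the exact growth of $\operatorname{sxdeg}(T_N\looparrowleft S_N)$.

**Example 3.5.** Let $S$ be the cone of Hermitian matrices $A$ on $\mathbb C^N\otimes\mathbb C^N$ such that $A$ and its partial transpose $A^\Gamma$ are positive semidefinite. Let $T$ be the set of separable states, the convex hull of the matrices $xx^*\otimes yy^*$ for unit vectors $x,y$.

Then $A\in S$ belongs to $(T\looparrowleft S)$ if and only if there are nonzero $x,y$ with
$$x\otimes y\in\operatorname{range}A,\qquad x\otimes\bar y\in\operatorname{range}A^\Gamma.$$
The removed states are the *edge states* of [12], and $[T]$ consists of the matrices in $S$ satisfying Horodecki's range criterion [6]. Both $[T]$ and $(T\looparrowleft S)$ are semidefinite representable, by Proposition 3.1 applied to real and imaginary parts.

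Let $K$ be any semidefinite representable set with $T\subseteq K\subseteq(T\looparrowleft S)$. Intersect $K$ with the linear space of real matrices that satisfy $A=A^\Gamma$ and have their range in the symmetric tensors. If $x\otimes y$ and $x\otimes\bar y$ are both symmetric, then $x$ and $y$ are multiples of one real vector. So, after identifying $x\otimes x$ with $v(x)$, the intersection lies between $T_N$ and $(T_N\looparrowleft S_N)$.

By Theorem 3.3, $\operatorname{sxdeg}K>1.38^N$ for large $N$. In contrast, $S$ is defined by two real matrix inequalities of size $2N^2$.
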